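# Diffusion Models for Hierarchically Clustered Data: Depth Governs the Cost of Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for diffusion models on clustered data depend on the number, the entropy or the intrinsic dimension of the clusters. None of these is small when each cluster consists of many parts that are themselves clustered. We model such data in $\mathbb R^D$ by nesting mixtures and products to depth $L$ over arbitrary Gaussians, with no separation, rank or weight condition. A hierarchy of polynomial size may then have exponentially many modes and full intrinsic dimension. We first prove that the Bayes classifier between two such hierarchies cannot commit abruptly: its log-odds vary at a rate of at most $(L\log D)^{O(L)}$. We use this to construct a sampler that needs $(L\log D)^{O(L)}$ evaluations of a sufficiently $L^2$-accurate score and does not know the hierarchy. Conversely, every sampler needs $(c\log D/L)^{L-2}$ evaluations. For $3\le L\le\sqrt{\log D}$ the optimal cost is therefore $(\log D)^{\Theta(L)}$, whereas the best earlier bound for this class is of order $\sqrt D$. At logarithmic depth the cost is polynomial in $D$.

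## 1. Introduction

A diffusion model (Ho et al., 2020; Song et al., 2021) turns noise into data by repeatedly evaluating a learned score. The number of evaluations is its main cost, and in practice this number is far smaller than the dimension $D$ of the data.

No theory for general distributions can explain this. The linear bound of Benton et al. (2024) was recently improved to $\widetilde O(\sqrt D)$ by Chen et al. (2026b) and Wang and Zhang (2026), and this matches the lower bound of Xun and Price (2026). Further gains must come from structure in the data. The dimension can be replaced by an intrinsic dimension (Li and Yan, 2024; Potaptchik et al., 2025; Chen et al., 2026a,b). For isotropic Gaussian mixtures it can be replaced by a power of the logarithm of the number of clusters (Li et al., 2025), or by their entropy (Aghapour and Bayraktar, 2026). Iguchi and Fearnhead (2026) treat well-separated Gaussian clusters with different, nearly low-rank covariances. They regard denoising as Bayesian classification and obtain a bound that is linear in the largest rank. They end by proposing hierarchical clusters as an extension.

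A second line of work asks when the denoiser settles on a class (Biroli et al., 2024; Li and Chen, 2024). Sclocchi et al. (2025) observe that the class of an image is decided sharply, while its low-level features change gradually. They reproduce this in a compositional model, in which a class selects parts and each part selects sub-parts. Such data lie outside the structured guarantees above. If an image has $\Theta(D)$ patches and each has two possible appearances, then the entropy, the intrinsic dimension and the logarithm of the number of clusters are all of order $D$.

### 1.1. Our Contributions

We show that the cost of sampling compositional data is governed by the *depth* $L$ of the hierarchy. Its size $S$ and the dimension $D$ enter only through logarithms.

- **Commitment is gradual (Theorem 1).** On nearly all of the overlap of two noised hierarchies, their log-likelihood ratio varies at rate at most $(L\log SD)^{O(L)}$, in space and along the noising process.
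- **Few evaluations suffice (Theorem 2).** A sampler with a fixed noise schedule is accurate in total variation after $(L\log SD)^{O(L)}$ evaluations. Its dependence on the target accuracy is also polylogarithmic.
- **The exponential dependence on depth is necessary (Theorem 3).** For hierarchies of size at most $D$, every adaptive sampler needs $(c\log D/L)^{L-2}$ evaluations, even with super-polynomially accurate scores.

Depth one already contains all Gaussian mixtures, with arbitrary covariances and no separation. Theorem 2 does not, however, contain the KL bound of Iguchi and Fearnhead (2026), which concerns the DDPM sampler and tolerates larger score errors. A different sampler is needed here, because DDPM with a standard schedule takes $\Omega(\sqrt D)$ steps on a single Gaussian (Jiao et al., 2025).

Theorem 1 is an analogue, for Bayes classifiers, of the low average sensitivity of bounded-depth Boolean circuits (Linial et al., 1993; Boppana, 1997). Its proof uses complex analysis instead of a switching lemma.

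Several ingredients come from earlier work. Polynomial approximation of the probability flow is used by Gatmiry et al. (2026), and together with analytic continuation by Chen et al. (2026b) and Wang and Zhang (2026). The last paper also perturbs query points with noise, and differentiates along random curves that have the correct marginals. The steps in the latter two papers have length about $D^{-1/2}$ or less on our class; the new point is that analyticity persists over a window of inverse polylogarithmic length. Alternating the flow with re-noising goes back to Xu et al. (2023). Our lower bound hides a noise level as in Xun and Price (2026). The hidden threshold is built by amplification in the manner of Valiant (1984) and O'Donnell and Wimmer (2007), from the two channel operations familiar in polar coding (Arıkan, 2009).

Section 2 introduces the model and Section 3 states the results. Sections 4–6 prove the three theorems, and Section 7 concludes. Two auxiliary lemmas are proved in Appendix A.

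*Notation.* The letters $C,c$ denote positive universal constants that may change from line to line. We write $|\cdot|$ for the Euclidean or Hermitian norm, $\|\cdot\|$ for the operator norm, and $u\cdot u'=\sum_iu_iu_i'$, also for complex vectors. The standard Gaussian measure is $\gamma$. Gradients and Laplacians act on the space variable.

## 2. Setup

### 2.1. Score-Based Generative Models

Let $X\sim P$ and $Y_s=X+B_s$, where $B$ is an independent Brownian motion. This is the Ornstein–Uhlenbeck noising process up to rescaling and a change of time, and its signal-to-noise ratio is $1/s$. For a finite measure $P$, we write $p_s$ for the density of $P*\mathcal N(0,sI)$, and similarly for other letters. All measures below are finite Gaussian mixtures, so the score $\nabla\log p_s$ is smooth and grows at most linearly.

Run backwards, $Y$ is a diffusion with drift $\nabla\log p_s$ driven by a Brownian motion $\bar B$ (Haussmann and Pardoux, 1986). The probability flow
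$$\frac{dz}{ds}=-\tfrac12\nabla\log p_s(z)\tag{1}$$
has the same marginals $p_s$.

A sampler has access to $P$ only through evaluations of an estimate $\widehat{\mathrm{sc}}_s(y)$ of the score. Its target is $p_\varepsilon$, where $\varepsilon>0$ is an early stopping parameter.

### 2.2. Hierarchical Clusters and Bayesian Classification

A *hierarchy* is a finite rooted tree. Each node $v$ carries a Euclidean space $E_v$ and a law $P^v$ on $E_v$, and is of one of three kinds.

- At a *leaf*, $P^v$ is any Gaussian, possibly degenerate.
- At a *product node*, $E_v$ is the orthogonal direct sum of the spaces of the children, and $P^v=\bigotimes_kP^k$.
- At a *mixture node*, every child has space $E_v$, and $P^v=\sum_k\pi_kP^k$ for positive weights summing to one.

The *size* is the number of nodes. The *depth* is the largest number of mixture nodes on a path from the root to a leaf. We write $\mathcal H(L,S,D)$ for the root laws on $\mathbb R^D$ of hierarchies with depth at most $L$ and size at most $S$. Throughout, $1\le L\le S$. The projection of $y$ onto $E_v$ is $y_v$.

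**Assumption 1** (Data). $P\in\mathcal H(L,S,D)$ and $\mathbb E|X|^2\le R^2$.

**Assumption 2** (Score Estimate Accuracy). For every $s>0$,
$$s\,\mathbb E\big|\widehat{\mathrm{sc}}_s(Y_s)-\nabla\log p_s(Y_s)\big|^2\le\varepsilon_{\rm score}^2 .$$

The first assumption allows different clusters to split into parts in different ways, and in different orthonormal frames. As an example, suppose that an image belongs to one of $K$ classes and that, given the class, its $n$ patches are independent $K$-component Gaussian mixtures. This law has $K^{n+1}$ Gaussian components, but it has depth two and size $O(K^2n)$.

Sum-product networks (Poon and Domingos, 2011) with Gaussian or point-mass leaves are also covered, including latent tree models. Such networks may share sub-networks. Unfolding one into a tree and merging consecutive products multiplies $\log(SD)$ by only $O(L)$. The second assumption requires no regularity of the estimate.

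To draw $X$, start at the root, visit every child of a visited product node, and visit one random child of a visited mixture node. The *posterior weight* of $v$ is
$$W^v(s,y)=\mathbb P(v\text{ is visited}\mid Y_s=y).$$
A child of a product node $v$ has weight $W^v$. A child $k$ of a mixture node $v$ has weight $W^k=W^vw^k$, where $w^k=\pi_kp^k_s/p^v_s$ is its *local weight*.

Every posterior probability has the form $W=p'_s/p_s$ for a measure $P'\le P$. The heat equation gives $\partial_sW=\frac12\Delta W+\nabla\log p_s\cdot\nabla W$. Hence $W$ is a martingale along the reverse diffusion, with
$$dW=\nabla W\cdot d\bar B.\tag{2}$$
Let $\mathcal G=\partial_s+\frac12\Delta$ be the generator of the noising process. Along the flow (1), the same identity gives
$$\frac{d}{ds}\log W=\tfrac12\,\mathcal G\log W+\tfrac14|\nabla\log W|^2.\tag{3}$$

## 3. Posterior Classification Analysis and Depth Adaptivity

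### 3.1. Overview

A hierarchy has many latent variables, and they may commit at many different noise levels. We therefore do not try to locate the commitments, and instead bound how quickly any of them can happen. Table 1 shows that, in the worst case, this speed also determines the cost of sampling.

*Table 1. Worst-case behaviour for hierarchies of size polynomial in $D$.*

| Depth $L$ | Narrowest commitment window in $\log s$ | Score evaluations |
|---|---|---|
| $3\le L\le\sqrt{\log D}$ | $(\log D)^{-\Theta(L)}$ | $(\log D)^{\Theta(L)}$ |
| $o(\log D/\log\log D)$ | $D^{-o(1)}$ | $D^{o(1)}$ |
| $c\log D$ | $D^{-\Omega(1)}$ | $D^{\Omega(1)}$ |

### 3.2. The Speed of Posterior Commitment

**Theorem 1** (Regularity of the Bayes Classifier). *Let $P,Q\in\mathcal H(L,S,D)$ and $\delta\in(0,1/2]$. Set $f(s,y)=\log(p_s(y)/q_s(y))$ and*
$$\Lambda=\big(CL^2\log(SD/\delta)\big)^{4L+4}.$$
*Then, for every $s>0$,*
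$$\int\min(p_s,q_s)\,\mathbf 1\{s|\nabla f|^2+s|\mathcal Gf|>\Lambda\}\le\delta,\qquad\int\min(p_s,q_s)\,(s|\nabla f|^2-\Lambda)_+\le\delta.$$

The weight $\min(p_s,q_s)$ is essential. The two scores can be far apart, but on nearly all of the region where this happens the classifier has already decided.

**Corollary 1.** *Let $w$ be the posterior weight of $P$ in any mixture of $P$ and $Q$, and let $\mathcal V(s)=\mathbb E[w(1-w)]$ be the expected posterior variance of the label. For $s\le s'$,*
$$\mathcal V(s')+\delta\le(s'/s)^\Lambda\,(\mathcal V(s)+\delta).$$

*Proof.* By (2), $\mathcal V'(s)=\mathbb E|\nabla w|^2=\mathbb E[w^2(1-w)^2|\nabla f|^2]$. The mixture density times $w(1-w)$ is at most $\min(p_s,q_s)$. Hence $s\mathcal V'\le\Lambda\mathcal V+\delta$, and we integrate. ∎

The dependence on depth cannot be removed.

**Proposition 1** (Abrupt Commitment). *For large $D$ and $3\le L\le c\log D$, there are $P,Q\in\mathcal H(L,D,D)$ and $\kappa\le(c\log D/L)^{-(L-2)}$ such that, with equal prior weights, $\mathcal V(1)=o(1)$ and $\mathcal V(1+\kappa)=\frac14-o(1)$.*

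The proof is in Section 6.2.

### 3.3. Convergence Analysis

**Theorem 2** (Sampling with Few Score Evaluations). *Let $0<\varepsilon\le R^2$ and $\chi\in(0,1/2]$, and set*
$$N=\Big(CL^4\log\frac{SDR^2}{\varepsilon\chi}\Big)^{5L+8}.$$
*Let Assumptions 1 and 2 hold with $\varepsilon_{\rm score}\le(\chi/(ND))^3$. Then the sampler of Section 5.3 makes at most $N$ score evaluations, and its output law is within $\chi$ of $p_\varepsilon$ in total variation.*

The sampler depends only on $L,S,D,R,\varepsilon,\chi$. Its noise levels are fixed in advance, and each query point is a fixed linear combination of Gaussian vectors and earlier replies.

**Theorem 3** (Lower Bound). *Let $D$ be large, $3\le L\le c\log D$ and $\varepsilon\le1$. Consider a randomised adaptive sampler that makes at most $N$ evaluations. Suppose that its output law is within $1/2$ of $p_\varepsilon$ in total variation for every $P\in\mathcal H(L,D,D)$ supported in $[-1,1]^D$, and for every estimate satisfying Assumption 2 with $\varepsilon_{\rm score}=e^{-c\log^2D}$. Then*
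$$N\ge(c\log D/L)^{L-2}.$$

This score accuracy is enough for Theorem 2. The two theorems thus concern the same problem.

**Corollary 2.** *In the setting of Theorem 3 with $\varepsilon=1$, the optimal number $N^*$ of evaluations satisfies*
$$(c\log D/L)^{L-2}\le N^*\le(CL^4\log D)^{5L+8}.$$

### 3.4. Overview of the Proofs

Theorem 1 is proved by induction on depth, along the random curve $x\mapsto(1+x^2,\,y+xg)$ with $g\sim\gamma$. Suppose that the log-densities of two hierarchies are close to holomorphic functions of $x$. Each of them varies by a power of $D$. If the two laws overlap at $x=0$, however, they still overlap after more noise is added. Their *difference* is then only logarithmically large for real $x$. The two-constants theorem extends this bound to a complex disc, at the price of a polylogarithmic factor in the radius. On the smaller disc the two densities cannot cancel, so their mixture has a holomorphic logarithm and the induction continues. Products leave the radius unchanged, however many factors they have.

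For Theorem 2, we first deduce that all relevant posterior weights are nearly constant along a short piece of the flow. A second induction shows that this piece is close to a holomorphic curve, which can be followed by polynomial extrapolation.

For Theorem 3, each level of a hierarchy is used to sharpen a commitment by a factor of order $\log D/L$. A sampler must then search for the resulting narrow window.

## 4. Proof of Theorem 1

The class of hierarchies is closed under dilation, so it is enough to treat $s=1$. We use two lemmas, proved in Appendix A. The first gives crude estimates for any law in dimension at most $D$.

Fix $A\ge D$ larger than a universal constant. Call $y$ *typical* for $P$ at level $s$ if
$$\mathbb E\big[e^{|X-y|^2/(4s)}\mid Y_s=y\big]\le e^{2A}.$$
Let $\mathbb D$ be the set of complex pairs $(t,u)$ with $|t|<c_0/A$ and $|u|<c_0/\sqrt A$, where $c_0$ is a small universal constant.

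**Lemma 4.1.** *(i) $Y_s$ is typical with probability at least $1-e^{-A}$. At typical points $s|\nabla\log p_s|^2\le8A$. Moreover, $\mathbb E(s|\nabla\log p_s(Y_s)|^2-8A)_+\le4e^{-A}$.*

*(ii) Let $y$ be typical at level $1$. Then $\log p_{1+t}(y+u)$ is holomorphic on $\mathbb D$ and stays within $1$ of its value at the centre. For every measure $P'\le P$, the ratio $W=p'/p$ is holomorphic there, and*
$$|W(1+t,y+u)-W(1,y)|\le\tfrac1{10}\big(W(1,y)+e^{-A}\big).$$
*In particular, at real points of $\frac12\mathbb D$,*
$$|\nabla W|+\|\nabla^2W\|+|\mathcal GW|\le CA^2(W+e^{-A}).\tag{4}$$

Taking $P$ to be a point mass shows that $g\sim\gamma$ satisfies $|g|^2\le8A$ with probability at least $1-e^{-A}$. The second lemma is a form of the classical two-constants theorem.

**Lemma 4.2.** *Let $F$ be a vector-valued holomorphic function on $|x|<\rho$, and let $\lambda\ge1$. Suppose that $|F|\le a$ on $[-\rho/2,\rho/2]$ and $|F|\le ae^\lambda$ on the disc. Then $|F(x)|\le ea$ for $|x|\le\rho/(3\lambda)$.*

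### 4.1. Step 1: Pruning and the Induction Hypothesis

Set
$$\lambda=C_1L\log(SD/\delta),\qquad\theta=e^{-\lambda},\qquad\ell=(6L+10)\lambda,\qquad A=D+\ell,$$
$$\rho_i=\tfrac12(20\ell^2)^{-i},\qquad\Lambda_i=\rho_{i+1}^{-2},\qquad\delta_i=\theta^{6(L+1-i)}.$$
Since $L\le S$, a large universal $C_1$ ensures that
$$\theta\le\min(\delta,\rho_{L+1}),\qquad\lambda^2\ge64\ell,\qquad CS^3A^2\le\theta^{-1/4},$$
the last for every constant $C$ appearing below. The grid $\mathcal X=\theta^3\mathbb Z\cap(-\frac12,\frac12)$ has at most $2\theta^{-3}$ points.

To *prune at $y$* is to delete, at each mixture node, every child whose local weight at $(1,y)$ is below $\theta$, together with its subtree. Some child is always kept, because $S\theta<1$. The remaining weights are not renormalised, so we obtain measures $\tilde P^v\le P^v$. The pruning below $v$ depends only on $y_v$, and it is held fixed when $\tilde p^v$ is evaluated at other points. If $S_v$ denotes the size of the subtree at $v$, induction on the tree gives
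$$1-\tilde p^v_1(y_v)/p^v_1(y_v)\le S_v\theta.\tag{5}$$

Call $(y,g)\in E_v\times E_v$ *$i$-good* for $v$ if the following hold after pruning at $y$.

- **(G1)** The function $F_v(x)=\log\tilde p^v_{1+x^2}(y+xg)$ extends holomorphically to $|x|<\rho_i$, with $|F_v-F_v(0)|\le S_v\theta^{-1/2}$.
- **(G2)** For every $x\in\mathcal X$ with $|x|<\rho_i$, we have $p^v\le e^{S_v\sqrt\theta}\,\tilde p^v$ at $(1+x^2,y+xg)$.

We prove the following statement for $i=0,\dots,L$.

**$(H_i)$** *If $v$ is the root of any hierarchy of depth at most $i$, size at most $S$ and dimension at most $D$, then $(y,g)\sim p^v_1\otimes\gamma$ is $i$-good with probability at least $1-S_v\delta_i$.*

For a leaf $\mathcal N(\mu,\Sigma)$, write $y=\mu+(\Sigma+I)^{1/2}g'$ with $g'\sim\gamma$. Let $a_j\ge1$ be the eigenvalues of $\Sigma+I$. In its eigenbasis,
$$F_v(x)=-\frac12\sum_j\Big[\frac{(\sqrt{a_j}\,g'_j+xg_j)^2}{a_j+x^2}+\log\big(2\pi(a_j+x^2)\big)\Big].$$
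On $|x|<1/2$ this varies by at most $C(|g|^2+|g'|^2+D)$. That is at most $CA$ with probability at least $1-2e^{-A}\ge1-\delta_0$. Condition (G2) is trivial at a leaf.

At a product node the log-densities add, so the conclusion passes from the children to the node by a union bound. This proves $(H_0)$, and it reduces the induction step to mixture nodes. In Steps 2–4 we assume $(H_i)$.

### 4.2. Step 2: Comparing Two Hierarchies

**Lemma 4.3.** *Let $P,Q$ be hierarchies as in $(H_i)$ on the same space. Let $F=F_P-F_Q$ and $f=\log(p/q)$.*

*(i) Outside a set of measure at most $3S\delta_i$ under $\min(p_1,q_1)\otimes\gamma$, the function $F$ is holomorphic on $|x|<\rho_i$, and $|F(x)-F(0)|\le1/10$ for $|x|\le\rho_{i+1}$.*

*(ii) For every $s>0$, both integrals in Theorem 1, with $\Lambda_i$ in place of $\Lambda$, are at most $CAS\delta_i$.*

*Proof.* (i) Fix a real $x$. Under $q_1\otimes\gamma$, the point $y+xg$ has law $q_{1+x^2}$, so $e^{f(1+x^2,y+xg)}$ has mean one. The event $f>\ell$ therefore has measure at most $e^{-\ell}$. The same holds for the event $f<-\ell$ under $p_1\otimes\gamma$. Both measures dominate $\min(p_1,q_1)\otimes\gamma$, and $4\theta^{-3}e^{-\ell}\le\delta_0$. Thus, outside a set of measure $3S\delta_i$, the pair $(y,g)$ is $i$-good for both laws and $|f|\le\ell$ at every $x\in\mathcal X$.

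For such a pair, (G2) gives $|F|\le\ell+1$ at the grid points in $(-\rho_i,\rho_i)$. Also (G1) gives $|F-F(0)|\le\theta^{-1}$ on the disc, so $|F'|\le2\theta^{-2}$ on $|x|\le\rho_i/2$. The mesh is $\theta^3$, and hence $|F-F(0)|\le3\ell$ on all of $[-\rho_i/2,\rho_i/2]$.

Lemma 4.2 now gives $|F-F(0)|\le9\ell$ on $|x|\le\rho_i/(3\lambda)$. By the Schwarz lemma, on this disc
$$|F(x)-F(0)|\le27\ell\lambda|x|/\rho_i\le2\ell^2|x|/\rho_i.$$
This proves (i).

(ii) By dilation we may take $s=1$. By Markov's inequality and Lemma 4.1(i), all $y$ outside a set of $\min(p_1,q_1)$-measure $CS\delta_i$ have two properties. They are typical for both laws, and the conclusion of (i) fails only for a set of $g$ of Gaussian measure less than $1/144$.

Fix such a $y$ and let $\tilde f=\log(\tilde p/\tilde q)$. Then
$$F'(0)=\nabla\tilde f\cdot g,\qquad F''(0)=2\partial_s\tilde f+g\cdot\nabla^2\tilde f\,g.$$
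Whenever the conclusion of (i) holds, Cauchy's estimates give $|F'(0)|\le\sqrt{\Lambda_i}/10$ and $|F''(0)|\le\Lambda_i/5$.

A polynomial $h$ of degree at most two in $g$ satisfies $\mathbb Eh^4\le81(\mathbb Eh^2)^2$, by hypercontractivity (Janson, 1997, Chapter 5). By the Paley–Zygmund inequality, $h^2\ge\frac14\mathbb Eh^2$ with probability at least $1/144$. The $L^2(\gamma)$ norms of $F'(0)$ and $F''(0)$ are therefore at most twice the two bounds above. Since $\mathbb EF''(0)=2\mathcal G\tilde f$, we get
$$|\nabla\tilde f|\le\sqrt{\Lambda_i}/5,\qquad|\mathcal G\tilde f|\le\Lambda_i/5.$$

Next apply (4) and (5) to $W=1-\tilde p/p$ and to $W=1-\tilde q/q$. This gives $|\nabla(f-\tilde f)|\le1$ and $|\mathcal G(f-\tilde f)|\le1$. Hence $|\nabla f|^2+|\mathcal Gf|\le\Lambda_i$ at $y$, and the first integral is at most $CS\delta_i$.

For the second integral, on the exceptional set we use
$$|\nabla f|^2\le32A+2(|\nabla\log p_1|^2-8A)_++2(|\nabla\log q_1|^2-8A)_+ .$$
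By Lemma 4.1(i), the integral is at most $CAS\delta_i+16e^{-A}$. ∎

### 4.3. Step 3: Deleted Clusters Remain Negligible

Let $i<L$, and let $v$ be a mixture node whose children $k=1,\dots,K$ have depth at most $i$. Fix $k$ and a real $x$ with $|x|<\rho_{i+1}$. Under $p_1^v\otimes\gamma$, the pair $(y,y+xg)$ has the law of $(Y_1,Y_{1+x^2})$ for $X\sim P^v$.

Set $\psi=\log(w^k+\theta)$. By (2) and Itô's formula,
$$\psi(1,Y_1)-\psi(1+x^2,Y_{1+x^2})=\mathcal M-\tfrac12\langle\mathcal M\rangle,\qquad\langle\mathcal M\rangle=\int_1^{1+x^2}|\nabla\psi(s,Y_s)|^2ds,$$
where $\mathcal M$ is the terminal value of a continuous martingale started at zero.

Let $f_{kj}=\log(p^k/p^j)$. Since $\nabla w^k=w^k\sum_jw^j\nabla f_{kj}$, Jensen's inequality gives
$$|\nabla\psi|^2\le\Lambda_i+\theta^{-1}\sum_jw^kw^j\big(|\nabla f_{kj}|^2-\Lambda_i\big)_+ .$$
We have $p^vw^kw^j\le\min(p^k,p^j)$ and $\Lambda_ix^2\le1$. Lemma 4.3(ii) therefore gives
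$$\mathbb P(\langle\mathcal M\rangle>2)\le\mathbb E(\langle\mathcal M\rangle-1)_+\le\theta^{-3/2}\delta_i.$$
The exponential martingale inequality gives
$$\mathbb P(\mathcal M<-\lambda/4,\ \langle\mathcal M\rangle\le2)\le e^{-\lambda^2/64}\le e^{-\ell}.$$

Outside these two events, adding the noise increases $w^k+\theta$ by a factor of at most $e\theta^{-1/4}$. Take a union bound over $k$ and the grid. With probability at least $1-\theta^{-5}\delta_i$, every deleted child satisfies
$$w^k(1+x^2,y+xg)\le2e\theta^{3/4}\le\tfrac12\sqrt\theta\qquad\text{for all }x\in\mathcal X,\ |x|<\rho_{i+1}.\tag{6}$$

### 4.4. Step 4: Closing the Induction

If children $j$ and $k$ are both kept at $y$, then $p^v_1(y)\le\theta^{-1}\min(p^j_1(y),p^k_1(y))$. So, outside an event of probability $\theta^{-1}(S+3S^3)\delta_i\le\theta^{-2}\delta_i$, every kept child is $i$-good and every kept pair satisfies the conclusion of Lemma 4.3(i). Assume this and (6), and let child $1$ be kept.

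For some probability vector $(\omega_k)$ on the kept children,
$$F_v(x)-F_v(0)=F_1(x)-F_1(0)+\log\sum_k\omega_k\,e^{(F_k-F_1)(x)-(F_k-F_1)(0)}.$$
On $|x|<\rho_{i+1}$ the sum is within $e^{1/10}-1$ of $1$. Its logarithm is thus holomorphic and has modulus at most $1$. This proves (G1) at index $i+1$.

At the grid points, (6) and (G2) for the kept children give
$$\big(1-\tfrac12K\sqrt\theta\big)\,p^v\le\sum_{k\text{ kept}}\pi_kp^k\le e^{\sqrt\theta\max_kS_k}\,\tilde p^v .$$
Since $K+\max_kS_k\le S_v$, this proves (G2). The total failure probability is at most $2\theta^{-5}\delta_i\le\delta_{i+1}$, so $(H_{i+1})$ holds.

Finally, apply Lemma 4.3(ii) with $i=L$. We have $CAS\delta_L\le\delta$ and $\Lambda_L=4(20\ell^2)^{2L+2}\le\Lambda$. This proves Theorem 1. ∎

## 5. Proof of Theorem 2

### 5.1. Step 1: A Deterministic Continuation Lemma

Consider a pruned hierarchy of depth at most $L$, and write $\phi_v(t,y)=\log\tilde p^v_{1+t}(y)$. For $\Gamma\ge1$ set
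$$G_i=100\cdot2^i\,\Gamma,\qquad r_i=10^{-6}\,\Gamma^{-2}\,(6\log(10D))^{-i},$$
so that $r_iG_i^2\le1/100$. Let $z$ be a real $C^1$ curve on $[-r_0,r_0]$ with the following properties.

- **(a)** At every node, the *defect* $|\dot z_v(t)+\frac12\nabla\phi_v(t,z_v(t))|$ is at most $\Gamma$.
- **(b)** For children $j,k$ of a mixture node $v$, the function $(\phi_j-\phi_k)(t,z_v(t))$ stays within $1/100$ of its value at $t=0$.
- **(c)** $|\dot z(0)|\le D\Gamma$.

A *tube of order $i$* at $v$ consists of two holomorphic maps. The first is a curve $c_v$ on $|t|<r_i$, real for real $t$, with $c_v(0)=z_v(0)$. The second is a function $\Phi_v(t,u)$ on $\{|t|<r_i,\ |u|<1/(10G_i)\}$ that equals $\phi_v(t,c_v(t)+u)$ at real points. We require
$$\dot c_v(t)=-\tfrac12\nabla\Phi_v(t,0),\qquad\|\nabla^2\Phi_v\|\le G_i^2.$$
Thus $c_v$ is the node's own probability flow, continued to complex times.

We first record two properties of a tube. Write $G=G_i$, $r=r_i$ and $b=1/(10G)$.

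Suppose that the defect at $v$ is at most $a\le\Gamma$. Then $e=z_v-c_v$ satisfies $|\dot e|\le a+\frac12G^2|e|$ for as long as $|e|<b$. Since $2\Gamma r<b$, Grönwall's inequality gives, for real $|t|<r$,
$$|z_v(t)-c_v(t)|\le2a|t|<b,\qquad|\dot z_v(t)-\dot c_v(t)|\le2a.\tag{7}$$

Next, the heat equation reads $\partial_t\phi_v=\frac12\Delta\phi_v+\frac12\nabla\phi_v\cdot\nabla\phi_v$. At $u=0$ it implies
$$\partial_t\Phi_v=\tfrac12\Delta\Phi_v,\qquad\partial_t\nabla\Phi_v=\tfrac12\nabla\Delta\Phi_v+\tfrac12\nabla^2\Phi_v\nabla\Phi_v,$$
and these identities persist for complex $t$. We have $|\Delta\Phi_v|\le DG^2$, so Cauchy's estimate gives $|\nabla\Delta\Phi_v(t,0)|\le10DG^3$. By (a) and (c), $|\nabla\Phi_v(0,0)|\le DG$. Integrating along rays, we obtain for complex $|t|<r$
$$|\Phi_v(t,0)-\Phi_v(0,0)|\le D,\qquad|\nabla\Phi_v(t,0)|\le2DG.\tag{8}$$

**Lemma 5.1.** *Under (a)–(c), every node whose subtree has depth at most $i$ has a tube of order $i$.*

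*Proof.* We use induction on the tree. At a leaf $\mathcal N(\mu,\Sigma)$, the function $\phi_v$ is holomorphic for $|t|<1/2$ and its Hessian has norm at most $2$. We take
$$c_v(t)=\mu+\big(I+t(\Sigma+I)^{-1}\big)^{1/2}(z_v(0)-\mu).$$
At a product node we concatenate the curves and add the functions. The Hessian is block diagonal, so its bound is unchanged.

Now let $v$ be a mixture node whose children have tubes of order $i$. We construct a tube of order $i+1$. Set
$$d_k=c_1-c_k,\qquad F_k(t,u)=\Phi_k(t,u+d_k(t))-\Phi_1(t,u),$$
$$h_k(t)=\Phi_k(t,0)+\nabla\Phi_k(t,0)\cdot d_k(t)-\Phi_1(t,0).$$
The functions $d_k$ and $h_k$ are holomorphic on the whole disc $|t|<r$. The function $F_k$ is defined when $|u|<b$ and $|u+d_k|<b$. In that case Taylor's formula gives
$$|F_k-h_k-2\dot d_k\cdot u|\le G^2b^2=\tfrac1{100},\qquad|\nabla F_k-2\dot d_k|\le G/5.\tag{9}$$

For real $t$, (7) gives $|\dot d_k|\le4\Gamma\le G/25$. It also allows the choice $u=z_v(t)-c_1(t)$ in (9), for which $F_k(t,u)=(\phi_k-\phi_1)(t,z_v(t))$. With (b), this yields $|h_k(t)-h_k(0)|\le0.03$.

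For complex $t$, (8) gives $|\dot d_k|\le2DG$ and $|h_k(t)-h_k(0)|\le3D^2$. We apply Lemma 4.2 with $\lambda=\log(100D^2)$ to $\dot d_k$ and to $h_k-h_k(0)$. On $|t|<r_{i+1}$ we get
$$|\dot d_k|\le G/9,\qquad|d_k|\le b/4,\qquad|h_k(t)-h_k(0)|\le0.09.$$
Hence, for $|t|<r_{i+1}$ and $|u|<3b/4$, (9) gives
$$|F_k(t,u)-F_k(0,0)|\le1/8,\qquad|\nabla F_k|\le G/2.$$

On this domain $\Psi=\Phi_1+\log\sum_k\pi_ke^{F_k}$ is therefore holomorphic. It equals $\phi_v(t,c_1(t)+u)$ at real points. The complex weights $\omega_k=\pi_ke^{F_k}/\sum_j\pi_je^{F_j}$ satisfy $\sum_k|\omega_k|\le e^{1/8}/(2-e^{1/8})<3/2$. It follows that
$$\nabla^2\Psi=\sum_k\omega_k\nabla^2\Phi_k+\sum_k\omega_k(\nabla F_k)^{\otimes2}-\Big(\sum_k\omega_k\nabla F_k\Big)^{\otimes2}$$
has norm at most $4G^2=G_{i+1}^2$.

It remains to recentre. Consider the equation
$$\dot e=-\tfrac12\big(\nabla\Psi(t,e)-\nabla\Phi_1(t,0)\big),\qquad e(0)=0.$$
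Its right-hand side is bounded by $G$ and is $2G^2$-Lipschitz in $e$. Picard iteration gives a holomorphic solution on $|t|<r_{i+1}$, real for real $t$, with $|e|\le Gr_{i+1}\le b/4$. The required tube is $c_v=c_1+e$ and $\Phi_v(t,u)=\Psi(t,e(t)+u)$ for $|u|<b/2$. ∎

### 5.2. Step 2: The Probability Flow Is Nearly Holomorphic

**Proposition 2.** *Let $P\in\mathcal H(L,S,D)$, $\eta\in(0,1/2]$ and*
$$\rho\le\big(CL^3\log(SD/\eta)\big)^{-(5L+4)}.$$
*Let $\dot z(t)=-\frac12\nabla\log p_{1+t}(z(t))$ with $z(0)\sim p_1$. With probability at least $1-\eta$, there is a holomorphic $V$ on $|t|<\rho$, with $|V|\le D/\rho$, such that for all real $|t|<\rho$,*
$$|\dot z(t)-V(t)|\le\eta,\qquad\|\nabla^2\log p_{1+t}(z(t))\|\le1/\rho.$$

*Proof.* Put $\lambda=C_1\log(SD/\eta)$ with $C_1$ large, $\theta=e^{-\lambda}$ and $A=D+(L+3)\lambda$. Let $\Lambda$ be given by Theorem 1 with $\delta=\theta^{L+3}$. We write $W^v(t)$ for $W^v(1+t,z(t))$.

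*The weights move slowly.* Let $P^{|v}$ be the law of $X$ given that $v$ is visited. It is obtained by replacing each mixture node above $v$ with its child on the path to $v$, so it lies in $\mathcal H(L,S,D)$. Moreover, $\log W^v$ differs from $\log(p^{|v}/p)$ by a constant, and $W^vp\le\min(p^{|v},p)$. For each fixed $|t|\le1/2$, Theorem 1 therefore shows that the event
$$W^v\ge\theta^{L+2}\quad\text{and}\quad|\nabla\log W^v|^2+|\mathcal G\log W^v|>2\Lambda$$
has probability at most $\theta$. With probability at least $1-\eta$, at every time in $A^{-3}\mathbb Z\cap[-\frac12,\frac12]$ the point $z(t)$ is typical and this event occurs for no node. Assume so from now on.

Apply Lemma 4.1(ii), after dilation, at each of these grid times. The flow has speed at most $C\sqrt A$ in $\frac12\mathbb D$, so it remains there up to the neighbouring grid times. In particular, (4) holds along the whole trajectory.

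Suppose that $W^v(t)\ge\theta^{L+1}$. Then $W^v\ge\theta^{L+2}\ge e^{-A}$ at the nearest grid time. So $\log W^v$ is holomorphic on the corresponding copy of $\mathbb D$ and varies there by at most $1$. By Cauchy's estimates, both $\nabla\log W^v$ and $\frac d{dt}\log W^v$ change at rate at most $CA^2$ along the flow. Together with (3), this gives for all $|t|\le1/2$
$$W^v(t)\ge\theta^{L+1}\quad\Longrightarrow\quad|\nabla\log W^v|^2\le3\Lambda\ \text{ and }\ \Big|\frac d{dt}\log W^v(t)\Big|\le3\Lambda.\tag{10}$$

*Verification of (a)–(c).* Take $\Gamma=3\sqrt\Lambda$, prune at $z(0)$, and let $|t|\le r_0$. A node of the pruned tree has $W^v(0)\ge\theta^L$. By (10), its $\log W^v$ changes by at most $10^{-6}$.

A deleted child $k$ of such a node $v$ has $W^k(0)<\theta W^v(0)$. Since $\theta W^v(0)\ge\theta^{L+1}$, (10) also gives $W^k(t)\le2\theta W^v(0)$.

For a node $v$ of the pruned tree, let $\widetilde W^v$ be the posterior probability that $v$ is visited but no deleted node below $v$ is visited. Weights do not increase down the tree. A union bound and (4) therefore give
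$$0\le W^v-\widetilde W^v\le4S\theta\,W^v,\qquad|\nabla(W^v-\widetilde W^v)|+\|\nabla^2(W^v-\widetilde W^v)\|\le CA^2S\theta\,W^v\tag{11}$$
along the trajectory. We take $C_1$ so large that $CA^2S\theta\le10^{-4}\eta$.

By the product structure, $\widetilde W^vp$ equals $\tilde p^v(y_v)$ times a function that does not depend on $y_v$. For two children of one mixture node, these functions are proportional. Hence $\dot z_v+\frac12\nabla\phi_v$ is the projection of $\frac12\nabla\log\widetilde W^v$ onto $E_v$, and $\phi_j-\phi_k$ differs from $\log(\widetilde W^j/\widetilde W^k)$ by a constant. Now (10) and (11) give (a) and (b). Property (c) holds because $z(0)$ is typical, so that $|\dot z(0)|\le\sqrt{2A}\le D\Gamma$.

*Conclusion.* By Lemma 5.1, the root has a tube $(c,\Phi)$ of order $L$, and $\rho\le r_L$. At the root, $W=1$ and $\widetilde W=\tilde p/p$. So (11) shows that the gradients and Hessians of $\log p$ and $\log\tilde p$ differ by at most $\eta$ along $z$. In particular, the defect at the root is at most $\eta/2$.

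Take $V=\dot c$. Then (7) gives $|\dot z-V|\le\eta$, and (8) gives $|V|\le DG_L\le D/\rho$. Since $z$ stays inside the tube, $\|\nabla^2\log p\|\le G_L^2+\eta\le1/\rho$. ∎

### 5.3. Step 3: The Sampler

Write $N=(C_2\ell)^{5L+8}$, where now $\ell=L^4\log(SDR^2/(\varepsilon\chi))$ and $C_2$ is a large universal constant. Set
$$\beta=\chi/N,\qquad A=D+\log(1/\beta),\qquad\zeta=\beta A^{-3},\qquad e_*=\beta\zeta,\qquad\eta=e_*/100.$$
Since $L\le S$, we have $L^3\log(SD/\eta)\le C(\log C_2)\ell$. Proposition 2 therefore applies with $\rho=\ell_1^{-(5L+4)}$, for some $\ell_1=C(\log C_2)\ell$. Further set
$$h=\rho/4,\qquad M=D/\rho,\qquad k=\lceil\log(M/\eta)\rceil,\qquad\alpha=\frac1{4k^2},\qquad t_*=\eta/M.$$

Define times by $t_0=0$ and
$$t_{j+1}=\min\{h,\ t_j+\alpha\max(t_j,t_*)\},$$
stopping at $t_J=h$. Then $J\le Ck^3\le C\ell_1^3$.

We next choose quadrature weights $a_{ji}$ for $i\le j$. If $t_j<t_*$, they are all zero. If $t_j\ge t_*$, every point of $[0,t_{j+1}]$ is within $\alpha t_j$ of one of $t_0,\dots,t_j$. For a real polynomial $\varphi$ of degree at most $k$, Markov's polynomial inequality gives $\sup|\varphi'|\le2k^2t_{j+1}^{-1}\sup|\varphi|$ on this interval. Hence $\sup|\varphi|\le2\max_{i\le j}|\varphi(t_i)|$. By linear programming duality, there are weights such that, for all these $\varphi$,
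$$\int_{t_j}^{t_{j+1}}\varphi=\sum_{i\le j}a_{ji}\varphi(t_i),\qquad\sum_{i\le j}|a_{ji}|\le2(t_{j+1}-t_j).\tag{12}$$

A *block* takes a point at noise level $s$ to a point at level $(1-\rho/8)s$. We describe it for $s=1$; other levels are handled by dilation, which preserves Assumption 2. Given the input $\hat x_0$, for $j=0,\dots,J-1$ draw $g_j\sim\gamma$ and set
$$\hat v_j=\frac14\sum_{\pm}\widehat{\mathrm{sc}}_{\,1-t_j+\zeta^2}(\hat x_j\pm\zeta g_j),\qquad\hat x_{j+1}=\hat x_j+\sum_{i\le j}a_{ji}\hat v_i .$$
The block returns $\hat x_J+\sqrt{h/2}\,g$ for a fresh $g\sim\gamma$.

The sampler runs $n=\lceil8\rho^{-1}\log(R^2/(\varepsilon\chi^2))\rceil$ blocks. It starts from $\mathcal N(0,s_{\max}I)$, where $s_{\max}=\varepsilon(1-\rho/8)^{-n}$.

### 5.4. Step 4: The Error of One Block

Suppose that $\hat x_0\sim p_1$. Let $z$ be the flow in Proposition 2 with $z(0)=\hat x_0$, and put $x(t)=z(-t)$, so that $x(t)\sim p_{1-t}$.

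Let $\mathcal B_j$ be the set where the score error at level $1-t_j+\zeta^2$ exceeds $\varepsilon_{\rm score}\sqrt{2/\beta}$. Each point $x(t_j)\pm\zeta g_j$ has exactly the law $p_{1-t_j+\zeta^2}$, so it lies in $\mathcal B_j$ with probability at most $\beta$.

Now condition on $\hat x_0,g_0,\dots,g_{j-1}$. If $|\hat x_j-x(t_j)|\le e_*$, the conditional laws of $\hat x_j\pm\zeta g_j$ and $x(t_j)\pm\zeta g_j$ are within $e_*/\zeta=\beta$ in total variation. So, outside an event of probability $CJ\beta$, the conclusion of Proposition 2 holds and, for every $j$:

- $x(t_j)$ is typical and $|g_j|^2\le8A$;
- if $|\hat x_j-x(t_j)|\le e_*$, then neither query point lies in $\mathcal B_j$.

On this event we prove by induction that $|\hat x_j-x(t_j)|\le e_*$. Suppose that this holds up to index $j$, and let $i\le j$.

Expand the true score around $(1-t_i,x(t_i))$. By Lemma 4.1(ii) and Cauchy's estimates, its time derivative and its second space derivative are at most $CA^{3/2}$ in the relevant neighbourhood. The terms linear in $\pm\zeta g_i$ cancel. Hence
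$$|\hat v_i-\dot x(t_i)|\le\frac{e_*}{2\rho}+CA^{5/2}\zeta^2+\frac{C\varepsilon_{\rm score}}{\sqrt\beta}\le\frac{e_*}{2\rho}+e_*.$$
For the last inequality we used $A^{5/2}\zeta^2=e_*/\sqrt A$ and $\varepsilon_{\rm score}/\sqrt\beta\le\sqrt\beta\,(A/D)^3e_*$. Both are small multiples of $e_*$ when $C_2$ is large.

The Taylor polynomial of $V$ of degree $k$ has error at most $M4^{-k}\le\eta$ on $|t|\le h$. So $\dot x$ is within $2\eta$ of a polynomial of degree $k$ on $[0,h]$. By (12), the quadrature error in a step is at most $6\eta$ times its length. The initial steps with zero weights last for time at most $2t_*$, and they contribute at most $4\eta$. Therefore
$$|\hat x_{j+1}-x(t_{j+1})|\le4\eta+h\big(6\eta+e_*/\rho+2e_*\big)\le e_*,$$
which completes the induction.

The point $x(h)+\sqrt{h/2}\,g$ has law $p_{1-\rho/8}$. Replacing $x(h)$ by $\hat x_J$ costs at most $e_*/\sqrt{h/2}\le\beta$ in total variation on the good event. Thus a block maps $p_1$ to a law within $CJ\beta$ of $p_{1-\rho/8}$.

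### 5.5. Step 5: Final Bound

Since $s_{\max}\ge R^2/\chi^2$, the initial error is at most $\mathbb E|X|/(2\sqrt{s_{\max}})\le\chi/2$. Blocks are Markov kernels, so their errors add. The total error is at most $\chi/2+CJn\beta$, and the number of evaluations is $2Jn$.

Finally, $Jn\le C\ell_1^4/\rho=C\ell_1^{5L+8}$, and $\ell_1/(C_2\ell)=C(\log C_2)/C_2$. For large $C_2$ we therefore have $2Jn\le N$ and $CJn\beta\le\chi/2$. This proves Theorem 2. ∎

## 6. Proof of Theorem 3

### 6.1. Step 1: Parity and Repetition

For a pair of laws $(P^+,P^-)$, let $U$ be a uniform sign and let $X\sim P^U$. Put
$$m_s=\mathbb E[U\mid Y_s],\qquad\mathcal I(s)=\mathbb E\,m_s^2=1-4\mathcal V(s).$$
The function $\mathcal I$ is non-increasing. Fix $\kappa\in(0,1]$ and write $a=\mathcal I(1)$ and $a'=\mathcal I(1+\kappa)$. We call $1-a'/a$ the *gap* of the pair. We use two operations.

*Parity of order $n$* replaces $P^\pm$ by the uniform mixture of $\bigotimes_{i=1}^nP^{\sigma_i}$ over all signs with $\prod_i\sigma_i=\pm1$. It adds one to the depth. Unconditionally the signs are independent, so their posterior means multiply and $\mathcal I$ becomes $\mathcal I^n$.

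*Repetition of order $r$* replaces $P^\pm$ by $(P^\pm)^{\otimes r}$. It leaves the depth unchanged.

**Lemma 6.1.** *Repetition gives $1-e^{-r\mathcal I/2}\le\mathcal I_{\rm new}\le2r\mathcal I$. If $ra\le1/4$, it also gives*
$$a_{\rm new}-a'_{\rm new}\ge r(a-a')/32.$$

*Proof.* The affinity $\int\sqrt{p_s^+p_s^-}=\mathbb E\sqrt{1-m_s^2}$ lies between $1-\mathcal I$ and $\sqrt{1-\mathcal I}$. It is multiplicative over the copies, and this gives the first claim.

For the second claim, lower the noise from $1+\kappa$ to $1$ in one copy at a time. Let $m'$ and $m$ be the posterior means of $U$ from that copy alone, before and after the change. Let $\mu$ be the posterior mean from all the other copies. The affinity bound gives $\mathbb E\mu^2\le2ra\le1/2$.

The joint law of that copy and the others has density $1+\mu m$ with respect to the product of their marginals. The combined posterior mean is $(\mu+m)/(1+\mu m)$. Write $\mathbb E_\otimes$ for expectation under the product law. By orthogonality of martingale increments, $\mathcal I$ increases by
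$$\mathbb E_\otimes\frac{(1-\mu^2)^2(m-m')^2}{(1+\mu m)(1+\mu m')^2}\ge\frac18(1-\mathbb E\mu^2)^2\,\mathbb E(m-m')^2\ge\frac{a-a'}{32}.$$
Summing over the $r$ copies proves the claim. ∎

### 6.2. Step 2: An Abrupt Commitment

Let $c_1$ be a small constant, and set
$$n=\lfloor c_1\log D/L\rfloor,\qquad n_1=\lfloor c_1\log D\rfloor.$$
We take the constant in the condition $L\le c\log D$ much smaller than $c_1$, so that $n$ exceeds any required universal constant.

Start with point masses at $\pm\frac12$ on the line. The best linear estimator gives $a\ge1/5$, and the affinity gives $a\le1/4$. By (2), $\mathcal I'$ is continuous and strictly negative. The gap is therefore at least $c_2\kappa$ for a universal $c_2\in(0,1)$.

A *round* is parity of order $n$, followed by repetition of order $r=\lfloor1/(4a^n)\rfloor$. Suppose that $a\in[1/17,1/2]$. Then $r\le17^n$ and $ra^n\in[1/8,1/4]$, so Lemma 6.1 returns $a$ to the interval $[1/17,1/2]$.

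Parity changes a gap $\Delta$ into $1-(1-\Delta)^n\ge\frac12\min(n\Delta,1)$. By Lemma 6.1, repetition then reduces it by a factor of at most $64$. A round thus produces a gap of at least $\min(n\Delta,1)/128$. Choose
$$T=\big\lfloor c_2(n/128)^{L-2}\big\rfloor,\qquad\kappa=1/T.$$
After $L-2$ rounds the gap is at least $1/128$.

Next apply parity of order $n_1$, followed by repetition of order $\lceil e^{n_1/256}a^{-n_1}\rceil$. Lemma 6.1 gives
$$a'\le4e^{-n_1/256},\qquad1-a\le\exp\big(-\tfrac12e^{n_1/256}\big).$$
One more parity of order $n_1$ gives a pair $P^\pm$ of depth $L$ with
$$\mathcal I(1)\ge1-\tau,\qquad\mathcal I(1+\kappa)\le\tau,\qquad\tau=e^{-c\log^2D}.\tag{13}$$

The average $\bar P=\frac12(P^++P^-)$ also has depth $L$: in the last parity, mix over all signs. Each round multiplies the size by at most $C^n$. For small $c_1$, the sizes and dimensions of these three laws, and also $T$, are therefore at most $D^{1/4}$. Padding with a point mass proves Proposition 1.

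### 6.3. Step 3: Hiding the Commitment

Let $s_j=(1+\kappa)^j$ and $b=\lceil\log_2D\rceil$. For each $j\in\{0,\dots,T-1\}$, take $b$ independent copies of $\bar P$ dilated by $\sqrt{s_j}\le\sqrt e$. We call them the factors of type $j$. Let $P^0$ be the product of all these factors, padded with a point mass to dimension $D$.

For $\xi\in\{\pm1\}^b$, define $P^{j,\xi}$ by replacing the factors of type $j$ with the dilates of $P^{\xi_1},\dots,P^{\xi_b}$. This law belongs to $\mathcal H(L,D,D)$ and is supported in $[-1,1]^D$.

Let $\mathrm{dec}_{j,s}(y)\in\{\pm1\}^b$ be the signs of the posterior means $m_s$ in the factors of type $j$. This map does not depend on $\xi$. For the target $P^{j,\xi}$, define $\widehat{\mathrm{sc}}_s(y)$ to be the true score in two cases:

- $s_j<s<s_{j+2}$;
- $s\le s_j$ and $\mathrm{dec}_{j,s}(y)=\xi$.

In all other cases let it be the score of $P^0$.

We check Assumption 2. The two scores differ only in the factors of type $j$. In one such factor, with sign $\sigma$, let $Z=\sqrt s\,(\nabla\log p_s^\sigma-\nabla\log\bar p_s)$. We have $p_s^\sigma=(1+\sigma m_s)\bar p_s\le2\bar p_s$. Tweedie's formula and Jensen's inequality then give $\mathbb E|Z|^4\le CD^2$ under $p_s^\sigma$.

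Suppose first that $s\le s_j$. By (13), each sign is decoded wrongly with probability at most $\mathbb E(1-|m_s|)\le\tau$. The estimate is thus exact outside an event of probability $b\tau$. By the Cauchy–Schwarz inequality, the left-hand side of Assumption 2 is at most $D^C\sqrt\tau$.

Suppose next that $s\ge s_{j+2}$. We use the identity
$$p^\sigma_sZ/\sqrt s=\nabla(p_s^\sigma-\bar p_s)-\sigma m_s\,\bar p_s\nabla\log\bar p_s.$$
By (13), the last term has $L^1$ norm at most $\sqrt{\tau D/s}$. The difference $p^\sigma-\bar p$ has $L^1$ norm at most $\sqrt\tau$ at level $s_{j+1}$. It is then convolved with a Gaussian of variance $s-s_{j+1}\ge s/(2T)$, so its gradient at level $s$ has $L^1$ norm at most $\sqrt{2TD\tau/s}$. Hence $\mathbb E|Z|\le C\sqrt{TD\tau}$, and Hölder's inequality gives
$$\mathbb E|Z|^2\le(\mathbb E|Z|)^{2/3}(\mathbb E|Z|^4)^{1/3}\le D^C\tau^{1/3}.$$
Summing over the $b$ factors shows that Assumption 2 holds with $\varepsilon_{\rm score}=e^{-c\log^2D}$.

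### 6.4. Step 4: Final Bound

Draw $(j,\xi)$ uniformly. Run the sampler twice with the same randomness: once with the score of $P^0$, and once with the estimate for $P^{j,\xi}$. The first run is independent of $(j,\xi)$. Each of its queries therefore falls under the first case above with probability at most $2/T$, and under the second with probability at most $2^{-b}$. If no query falls under either case, the two runs coincide.

The output of the first run satisfies $\mathrm{dec}_{j,\varepsilon}=\xi$ with probability $2^{-b}$. Under the target, this event has probability at least $1-b\tau$, because $\varepsilon\le1\le s_j$. The assumed accuracy of the sampler now gives
$$\tfrac12-b\tau\le\frac{2N}{T}+(N+1)2^{-b}.$$
As $2^{-b}\le1/D$ and $T\le D^{1/4}$, this forces $N\ge T/8\ge(c\log D/L)^{L-2}$ for large $D$. This proves Theorem 3. ∎

## 7. Conclusion and Discussion

For nested clusters, neither the number of modes nor the intrinsic dimension determines the cost of diffusion sampling. In our bounds, products affect the cost only through the logarithms of the size and the dimension, while each level of mixing multiplies it by a polylogarithmic factor. The lower bound shows that a factor of this kind is unavoidable. Theorem 1 also gives a quantitative converse to the link between sharp transitions and hierarchy drawn by Sclocchi et al. (2025). If two classes are hierarchies of polynomial size, and the label is decided within a window of polynomially small width, then the depth is $\Omega(\log D/\log\log D)$.

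Three questions remain open. First, for fixed $L$ the exponent of $\log D$ lies between $L-2$ and $5L+8$, and we have not determined it. The constants in the upper bound are too large to predict practical step counts. Second, Theorem 2 needs a score error that is inverse polynomial in $ND$. For general data there is a trade-off between score accuracy and the number of evaluations (Chen et al., 2026b; Wang and Zhang, 2026), and we do not know its form at bounded depth. Third, Theorem 3 uses a small adversarial score error, so it does not decide the cost with exact scores.

## Appendix A. Proofs of the Auxiliary Results

### A.1. Proof of Lemma 4.1

Take $s=1$, let $d\le D$ be the dimension, and write $\xi=X-y$.

(i) We have $\mathbb Ee^{|X-Y_1|^2/4}=2^{d/2}\le e^A$, so Markov's inequality gives the first claim. By Tweedie's formula, $\nabla\log p_1(y)$ is the posterior mean of $\xi$. Jensen's inequality then gives
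$$e^{|\nabla\log p_1(y)|^2/4}\le\mathbb E\big[e^{|\xi|^2/4}\mid Y_1=y\big].$$
This proves the second claim. The third follows from $(a-8A)_+\le4e^{(a-8A)/4}$.

(ii) Let $\nu$ be the posterior law of $\xi$. Let $\nu'\le\nu$ be the part that comes from $P'$, which has mass $W_0=W(1,y)$. Then
$$\frac{p'_{1+t}(y+u)}{p_1(y)}=\int e^{H}\,d\nu',\qquad H=-\frac d2\log(1+t)+\frac{t|\xi|^2+2\xi\cdot u-u\cdot u}{2(1+t)}.$$
On $\mathbb D$ we have $|H|\le Cc_0(1+|\xi|^2/A)$. For small $c_0$, this gives $|e^H-1|\le1/100$ when $|\xi|^2\le32A$. For all other $\xi$,
$$|e^H-1|\le2e^{|\xi|^2/8}\le2e^{-4A}e^{|\xi|^2/4}.$$
Since $y$ is typical, the integral is holomorphic on $\mathbb D$, and it differs from $W_0$ by at most $W_0/100+2e^{-2A}\le(W_0+e^{-A})/100$.

Taking $P'=P$ shows that $p_{1+t}(y+u)/p_1(y)$ is within $1/50$ of $1$. This gives the claim about $\log p$, and division gives the claim about $W$. Finally, (4) follows from Cauchy's estimates, the bound $|\Delta W|\le D\|\nabla^2W\|$, and the fact that $W+e^{-A}$ changes by a bounded factor on the real points of $\mathbb D$. ∎

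### A.2. Proof of Lemma 4.2

On the upper half of the disc $|x|<\rho/2$, consider
$$\omega(x)=\frac2\pi\arg\frac{\rho+2x}{\rho-2x}.$$
This function is harmonic and bounded. It equals $0$ on the diameter and $1$ on the arc, and
$$\omega(x)\le\frac4\pi\arctan\frac{2|x|}{\rho}\le\frac{3|x|}\rho.$$
The function $\log(|F|/a)$ is subharmonic and bounded above. It is at most $0$ on the diameter and at most $\lambda$ on the arc. By the maximum principle it is at most $\lambda\omega(x)$, which is at most $1$ when $|x|\le\rho/(3\lambda)$. The lower half-disc is treated in the same way. ∎
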